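# Sharp bounds on the bias correction of the generalized AIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized AIC of Mitchell, Allman and Rhodes uses an effective number of parameters $k_e$ that depends on the unknown generating parameter. Its authors suggest bounding $k_e$ by the dimensions of affine spaces inside and around the model. We find the best bounds of this kind for correctly specified closed models of a Gaussian mean with known covariance. If the model lies in a $d$-dimensional affine space, the largest value of $k_e$ is an explicit constant $\kappa_d\sim 2d$. If it contains a $k$-dimensional affine space through the generating parameter, the infimum over all ambient dimensions is an explicit constant $\lambda_k\sim k/2$. For cones compared with linear spaces, the corresponding sharp constants are $1+\kappa_{d-1}$ and $1+\lambda_{k-1}$. For planar models made of half-lines, the bias correction is never below that of the phylogenomic model $T1$ at the same distance from the vertex. Its supremum is $4.074\ldots$, above the value $4$ for the unconstrained model.

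## 1. Introduction

The AIC [1] corrects the maximized log-likelihood of a model by counting its parameters. Near singularities and boundaries this count is inaccurate. Mitchell, Allman and Rhodes [2] proposed a generalized criterion, the AICg, whose Gaussian form is

$$
\mathrm{AICg}=-2\log L(\hat\mu)+2k_e,\qquad k_e=\mathbb E\{(z-\mu_0)^T(\hat\mu-\mu_0)\}.
$$

Here $z\sim\mathcal N(\mu_0,I)$ is the standardized sample mean, the generating parameter $\mu_0$ belongs to the model $\mathcal M_0$, and $\hat\mu$ is the maximum likelihood estimate. The *effective number of parameters* $k_e$ is also known as the degrees of freedom of $\hat\mu$ [3].

Since $\mu_0$ is unknown and the expectation can be hard to compute, geometric bounds on $k_e$ are useful. Proposition 3.3 of [2] gives $k_e\ge0$. Section 5.4 of that work suggests obtaining lower and upper bounds from the dimensions of affine subspaces and superspaces of the model. These bounds are valid when $\mu_0$ is the vertex of a cone. We show that they can fail when $\mu_0$ is merely near a singularity, and determine what must replace them.

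| | Contains a $k$-dimensional space through $\mu_0$ | Lies in a $d$-dimensional space |
|---|---|---|
| Dimension bounds | $k_e\ge k$ | $k_e\le d$ |
| Closed models, affine spaces | $k_e\ge\lambda_k$ | $k_e\le\kappa_d$ |
| Closed cones, linear spaces | $k_e\ge1+\lambda_{k-1}$ | $k_e\le1+\kappa_{d-1}$ |

The constants are defined by one-dimensional integrals. All four new bounds are best possible, the lower ones when the ambient dimension is unrestricted. The upper dimension bound fails for every $d\ge1$, and among cones for every $d\ge2$. The lower dimension bound holds for all closed models exactly when $k\le1$, and for all closed cones exactly when $k\le2$. In high dimensions, each can be wrong by a factor approaching two.

Earlier work treats convex models or allows misspecification. Kaufman and Rosset [4] prove $k_e\le d$ for convex models, and give a nonconvex counterexample with the mean outside the model. Janson, Fithian and Hastie [5] show that every closed nonconvex model has unbounded degrees of freedom as the noise vanishes, again at a mean outside the model. Hansen and Sokol [6] bound the degrees of freedom below by the expected divergence of $\hat\mu$. This gives $k_e\ge k$ for a finite union of $k$-dimensional subspaces, but not for a model that only contains one. Al-Ghattas [7] studies a related failure of monotonicity, for the risk of nested, correctly specified convex models. For correctly specified closed models, the triangle inequality gives $k_e\le2d$. We know of no earlier determination of the extreme values.

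The results for cones follow from an exact formula. It expresses $k_e$ as the value for the single half-line model $T1$, plus a boundary term, plus an average over slices of one dimension less.

Section 2 fixes notation. Section 3 treats closed models and Section 4 treats cones. Section 5 finds how close to a singularity $\mu_0$ must be for the upper dimension bound to hold, and gives bounds from half-spaces and orthants. Two longer derivations are in the appendices.

## 2. Definitions, assumptions and models

### 2.1. Definitions

Let $Z\sim\mathcal N(0,I)$ in $\mathbb R^D$ and $z=\mu_0+Z$. For a model $\mathcal M_0\subseteq\mathbb R^D$, let $\hat\mu$ be a point of $\mathcal M_0$ nearest to $z$, and set

$$
k_e=k_e(\mathcal M_0,\mu_0)=\mathbb E\{Z^T(\hat\mu-\mu_0)\}.
$$

For Gaussian observations with known covariance, $2k_e$ is exactly the AICg bias correction at every sample size. It is also the form used for the trinomial models in [2].

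A *cone* is a set closed under multiplication by non-negative scalars. It need not be convex. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The variable $R_j$ has the $\chi_j$ distribution, with density $w_j(r)\propto r^{j-1}e^{-r^2/2}$.

### 2.2. Assumptions

Two assumptions are in force throughout.

**Assumption 1.** The model $\mathcal M_0$ is closed.

**Assumption 2.** The model is correctly specified: $\mu_0\in\mathcal M_0$.

Following [6], we use the convex *potential*

$$
h(y)=\max_{m\in\mathcal M_0-\mu_0}\left\{y^Tm-\tfrac12\|m\|^2\right\}
=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(\mu_0+y,\mathcal M_0)^2.\tag{1}
$$

Every maximizer is a subgradient of $h$ at $y$. Thus $\hat\mu$ is almost surely unique, and $\hat\mu-\mu_0=\nabla h(Z)$. By Assumption 2, the potential belongs to

$$
\mathcal H_D=\left\{h:\mathbb R^D\to\mathbb R\text{ convex}:\ 0\le h(y)\le\tfrac12\|y\|^2\text{ for all }y\right\}.
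$$

For any $h\in\mathcal H_D$, put $\operatorname{df}(h)=\mathbb E\{Z^T\nabla h(Z)\}$. For a potential this equals $k_e$.

**Lemma 2.1.** *Let $h\in\mathcal H_D$. At each point of differentiability,*

$$
y^T\nabla h(y)\ge h(y)+\tfrac12\|\nabla h(y)\|^2,\tag{2}
$$

*with equality if $h$ is a potential. Moreover,*

$$
\operatorname{df}(h)=\mathbb E\{h(Z)(\|Z\|^2-D)\},\tag{3}
$$

*and $\operatorname{df}$ is continuous under pointwise convergence of sequences in $\mathcal H_D$.*

*Proof.* With $v=\nabla h(y)$, convexity gives $h(y)+v^T(v-y)\le h(v)\le\frac12\|v\|^2$, which is (2). For a potential, $v$ attains the maximum in (1), giving equality. Since $h\ge0$, (2) implies $\|v\|\le2\|y\|$. Gaussian integration by parts now gives (3), and dominated convergence gives continuity. ∎

In particular, any closed part of a model can be replaced by a finite subset, retaining $\mu_0$, with an arbitrarily small change in $k_e$.

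### 2.3. Example models

A *half-lines model* is a finite, non-empty union of half-lines from the origin. In [2], planar half-lines models describe gene tree frequencies for three species. Model $T1$, a single half-line, represents one species tree topology. Model $T3$, with three half-lines, allows all three topologies.

We also use the *hole model*

$$
\mathcal M^{(b)}=\{0\}\cup\{m\in\mathbb R^d:\|m\|\ge2b\},\qquad\mu_0=0.
$$

Its estimate is $0$ when $\|Z\|<b$. When $\|Z\|>b$, the estimate has the direction of $Z$ and length $\max(\|Z\|,2b)$.

**Example 2.2 (Five points on a line).** Let $\mathcal M_0=\{0,\pm1.6,\pm2.6\}$ and $\mu_0=0$. The estimate is a step function, with jumps of $1.6$ at $\pm0.8$ and of $1$ at $\pm2.1$. Hence

$$
k_e=2\{1.6\,\varphi(0.8)+\varphi(2.1)\}\approx1.015.
$$

This correctly specified finite model has more effective parameters than the line containing it.

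## 3. Sharp bounds for closed models

**Definition 3.1.** Set $\kappa_0=\lambda_0=0$. For $j\ge1$, let

$$
\Psi_j(b)=\mathbb E\left\{R_j\max(R_j,2b)\mathbf 1_{R_j>b}\right\},\qquad
q_j(r)=\frac{\mathbb P(R_j\le r)}{w_j(r)},
$$

and define

$$
\kappa_j=\max_{b\ge0}\Psi_j(b),\qquad
\lambda_j=j-\tfrac12\,\mathbb E\left\{(R_j-q_j(R_j))_+^2\right\}.
$$

The maximum exists because $\Psi_j$ is continuous and vanishes at infinity. Note that $\Psi_d(b)=k_e(\mathcal M^{(b)},0)$. Numerically, $\kappa_1\approx1.037$, $\kappa_2\approx2.17$ and $\lambda_2\approx1.97$.

**Proposition 3.2.** *We have $j<\kappa_j\le2j$ for $j\ge1$. Also $\lambda_1=1$, and $j/2\le\lambda_j<j$ for $j\ge2$. As $j\to\infty$, $\kappa_j/j\to2$ and $\lambda_j/j\to\frac12$.*

*Proof.* The inequalities $\kappa_j\le2j$ and $\lambda_j\ge j/2$ follow from $\mathbb ER_j^2=j$. Next, $\Psi_j(0)=j$ and

$$
\Psi_j'(b)=2\int_b^{2b}rw_j(r)\,dr-2b^2w_j(b).\tag{4}
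$$

As $b\downarrow0$, the ratio of the first term to the second tends to $(2^{j+1}-1)/(j+1)>1$. Thus $\kappa_j>j$. Taking $b=(1-\varepsilon)\sqrt j$ in $\Psi_j(b)\ge2b^2\,\mathbb P(R_j>b)$ gives $\kappa_j/j\to2$.

A change of variables gives

$$
\frac{q_j(r)}r=\int_0^1v^{j-1}e^{r^2(1-v^2)/2}\,dv,\tag{5}
$$

which increases strictly from $1/j$ to infinity. Hence $\lambda_1=1$ and $\lambda_j<j$ for $j\ge2$.

By Stirling's formula, $w_j(\sqrt j+x)\to\pi^{-1/2}e^{-x^2}$ locally uniformly. For fixed $C$, therefore, $q_j\le1/w_j$ stays bounded on $|r-\sqrt j|\le C$ as $j\to\infty$. This interval has probability at least $1-2/C^2$, because $\mathbb E(R_j-\sqrt j)^2\le\mathbb E(R_j^2-j)^2/j=2$. It follows that $\limsup\lambda_j/j\le\frac12+C^{-2}$ for every $C$. ∎

The main theorem rests on two inequalities along rays. The first uses a single-crossing comparison, in the manner of Karlin and Novikoff [8].

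**Lemma 3.3.** *Let $R=R_j$ with $j\ge1$. If $u$ is convex on $[0,\infty)$ and $0\le u(r)\le r^2/2$, then $\mathbb E\{Ru'(R)\}\le\kappa_j$.*

*Proof.* Put $r_0=\sqrt j$. Choose $b\in[r_0/2,r_0]$ with $2b(r_0-b)=u(r_0)$. The line $\ell(r)=2b(r-b)$ is tangent to $r^2/2$ at $2b$. Let $u_b$ equal $0$ on $[0,b]$, $\ell$ on $[b,2b]$, and $r^2/2$ thereafter.

If $2b>r_0$, the convex function $u-\ell$ vanishes at $r_0$ and is non-positive at $2b$. It is therefore non-positive on $[r_0,2b]$ and non-negative on $[0,r_0]$. If $2b=r_0$, a supporting line of $u$ at $r_0$ also supports $r^2/2$ there, so it equals $\ell$.

In both cases, $u\ge u_b$ on $[0,r_0]$ and $u\le u_b$ on $[r_0,\infty)$. Thus $(u-u_b)(r)(r^2-j)\le0$ for all $r$. Integration by parts gives

$$
\mathbb E\{Ru'(R)\}=\mathbb E\{u(R)(R^2-j)\}\le\mathbb E\{u_b(R)(R^2-j)\}=\mathbb E\{Ru_b'(R)\}=\Psi_j(b).\qquad∎
$$

The second inequality is an obstacle problem [9] with a Gaussian weight, which we solve explicitly. Put $s(r)=\min(r,q_j(r))$. By (5), there is $a\ge0$ such that $s=q_j$ on $[0,a]$ and $s(r)=r$ on $[a,\infty)$. The function $s$ is increasing and Lipschitz, with $s(0)=0$.

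**Lemma 3.4.** *Let $R=R_j$ with $j\ge1$. If $u$ is convex and continuous on $[0,\infty)$, has at most quadratic growth, and satisfies $u(r)\ge r^2/2$, then*

$$
\mathbb E\left\{u(R)+\tfrac12u'(R)^2\right\}\ge\lambda_j.
$$

*Equality holds for $u_*(r)=r^2/2+\int_r^\infty(v-s(v))\,dv$.*

*Proof.* Write $w=w_j$. The function $rw(r)-\mathbb P(R\le r)$ vanishes at $0$ and has derivative $(j-1-r^2)w(r)$. Hence $a^2\ge j-1$. On $(0,a)$ we have $(sw)'=w$, and on $(a,\infty)$ we have $(sw)'=(j-r^2)w\le w$.

Let $p(r)=u(r)-r^2/2\ge0$. Then

$$
\mathbb E\,p(R)\ge\int_0^\infty p\,(sw)'\,dr=-\mathbb E\{s(R)p'(R)\}.
$$

Consequently, with all functions evaluated at $R$,

$$
\begin{aligned}
\mathbb E\{u+\tfrac12u'^2\}&=j+\mathbb E\{p+Rp'+\tfrac12p'^2\}\\
&\ge j+\mathbb E\{(R-s)p'+\tfrac12p'^2\}\\
&\ge j-\tfrac12\mathbb E(R-s)^2=\lambda_j.
\end{aligned}
$$

The function $u_*$ is convex because $u_*'=s$. For it, $p$ vanishes beyond $a$ and $p'=s-r$, so both inequalities are equalities. ∎

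**Theorem 3.5.** *Under Assumptions 1 and 2:*

*(a) If $\mathcal M_0$ lies in an affine space of dimension $d$, then $k_e\le\kappa_d$. A hole model attains equality.*

*(b) If $\mathcal M_0$ contains an affine space of dimension $k$ through $\mu_0$, then $k_e\ge\lambda_k$. With $D$ unrestricted, $\lambda_k$ is the infimum, even among unions of such an affine space with finitely many points.*

*Proof.* We prove two more general statements, which are needed in Section 4. For $h\in\mathcal H_D$,

$$
\operatorname{df}(h)\le\kappa_D.\tag{6}
$$

If also $h(y)\ge\frac12\|Py\|^2$, where $P$ is an orthogonal projection of rank $k$, then

$$
\operatorname{df}(h)\ge\lambda_k.\tag{7}
$$

The cases $D=0$ and $k=0$ are immediate.

For (6), write $Z=R_D\sigma$, with the unit vector $\sigma$ independent of $R_D$. Conditionally on $\sigma$, apply Lemma 3.3 to $u(r)=h(r\sigma)$.

For (7), write $Z=R_k\sigma+Y$, where $R_k\sigma=PZ$ and $R_k,\sigma,Y$ are independent. The function $u(r)=h(r\sigma+Y)$ satisfies the hypotheses of Lemma 3.4. By (2),

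$$
Z^T\nabla h(Z)\ge u(R_k)+\tfrac12u'(R_k)^2
$$

almost surely. Conditioning on $(\sigma,Y)$ proves (7).

In (a), the estimate depends only on the component of $Z$ parallel to the affine space. We may thus take $D=d$ and use (6). Equality holds for $\mathcal M^{(b)}$ when $b$ maximizes $\Psi_d$.

In (b), restricting the maximum in (1) to the affine space gives $h(y)\ge\frac12\|Py\|^2$, so (7) applies. Appendix A constructs models approaching equality. ∎

**Remark 1.** Equality in (2) shows that $2k_e$ is the expected likelihood ratio statistic $\mathbb E\{2h(Z)\}$ plus the risk $\mathbb E\|\hat\mu-\mu_0\|^2$. Enlarging a model cannot decrease the first term. The models of Appendix A add small displacements in many new directions, which draw the estimate towards $\mu_0$. For large $k$, this removes almost all of the risk with little relative change in the first term.

## 4. Applications to cones and half-lines models

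In this section $\mathcal M_0\ne\{0\}$ is a closed cone. Write $\mu_0=te$, where $t\ge0$ and $e\in\mathcal M_0$ is a unit vector. Use coordinates $(x,y)\in\mathbb R\times\mathbb R^{D-1}$ with $e=(1,0)$. Then $z=(X,Y)$, where $X\sim\mathcal N(t,1)$ and $Y$ is an independent standard normal vector.

### 4.1. A slicing formula

Let $H$ be the potential centred at the vertex,

$$
H(z)=\max_{m\in\mathcal M_0}\{z^Tm-\tfrac12\|m\|^2\}.
$$

It is positively homogeneous of degree two, with $\nabla H(z)=\hat\mu$ and $H(e)=\frac12$. The degrees of freedom of the slice at $x$ are

$$
S(x)=\mathbb E\{Y^T\nabla_yH(x,Y)\}.
$$

Convexity and Jensen's inequality give $S(x)\ge\mathbb EH(x,Y)-H(x,0)\ge0$.

**Proposition 4.1.** *There is a probability density $\pi_t$ on $\mathbb R$, depending only on $t$, such that for every such cone*

$$
k_e=\Phi(t)+2H(-e)\Phi(-t)+\int_{-\infty}^\infty S(x)\pi_t(x)\,dx.\tag{8}
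$$

*It is given by $\pi_t(x)=A(x)/x^3$, where*

$$
A(x)=(tx^2-2x)\varphi(x-t)+2\{\Phi(x-t)-\Phi(-t)\}.
$$

*Proof.* Euler's identity $z^T\nabla H=2H$ and Gaussian integration by parts give

$$
k_e=\mathbb E\{2H(z)-t\,\partial_xH(z)\}=\mathbb E\{H(X,Y)(2+t^2-tX)\}.\tag{9}
$$

Thus $k_e=\int G\omega$, where

$$
G(x)=\mathbb EH(x,Y),\qquad\omega(x)=(2+t^2-tx)\varphi(x-t).
$$

Differentiation shows that $A'=x^2\omega$. Also $A(0)=0$, $A(\infty)=2\Phi(t)$ and $A(-\infty)=-2\Phi(-t)$. For $x<0$ we have $\omega>0$, so $A<0$. For $x>0$, $\omega$ is initially positive and changes sign at most once. Since $A(\infty)>0$, it follows that $A>0$ there. Hence $\pi_t\ge0$. Since $A=O(|x|^3)$ at zero, integration by parts on each half-line gives

$$
\int\pi_t=\tfrac12\int\omega=1.
$$

The function $G$ is convex. By Euler's identity and Fubini's theorem, for almost every $x$,

$$
S(x)=2G(x)-xG'(x)=-x^3\left(G(x)/x^2\right)'.
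$$

On any compact interval not containing zero, therefore,

$$
\int G\omega=\int\frac G{x^2}A'=\left[\frac{AG}{x^2}\right]+\int S\pi_t.
$$

The boundary term tends to zero as $x\to0$. As $x\to\pm\infty$, we have $G(x)/x^2=\mathbb EH(\pm1,Y/|x|)\to H(\pm e)$. Exhausting the two half-lines and adding proves (8). ∎

### 4.2. Sharp bounds for cones

**Theorem 4.2.** *Let $\mathcal M_0\ne\{0\}$ be a closed cone and $\mu_0\in\mathcal M_0$.*

*(a) We have $k_e\ge\Phi(\|\mu_0\|)$, with equality for a single half-line.*

*(b) If $\mathcal M_0$ lies in a linear space of dimension $d$, then $k_e\le1+\kappa_{d-1}$. This is the supremum over half-lines models in $\mathbb R^d$ and their generating parameters.*

*(c) If $\mathcal M_0$ contains a linear space $V\ni\mu_0$ of dimension $k\ge1$, then $k_e\ge1+\lambda_{k-1}$. With $D$ and $\mu_0\in V$ unrestricted, this is the infimum, even among unions of $V$ with finitely many half-lines.*

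*Proof.* The last two terms of (8) are non-negative, and both vanish for a half-line. This proves (a).

Suppose next that $\mathcal M_0$ contains the line $\mathbb Re$. Then $H(-e)=\frac12$, and each function

$$
h_x(y)=H(x,y)-x^2/2
$$

belongs to $\mathcal H_{D-1}$. Equation (8) becomes

$$
k_e=1+\int\operatorname{df}(h_x)\,\pi_t(x)\,dx.\tag{10}
$$

For (c), take $e\in V$ and write $V=\mathbb R\times V'$. With $P$ the projection onto $V'$, we have $h_x(y)\ge\frac12\|Py\|^2$. The bound follows from (7) and (10).

For (b), take $D=d$ and add the half-line through $-e$ to the model. This leaves $H$ unchanged for $x\ge0$ and cannot decrease it for $x<0$. The weight in (9) is positive for $x<0$, so $k_e$ cannot decrease. Now (6) and (10) give the bound.

For sharpness, let $F\subset\mathbb R^{D-1}$ be finite with $0\in F$. Form the half-lines through $(t,m)$, $m\in F$, and take $\mu_0=(t,0)$. As $t\to\infty$, the distance from $\mu_0+(x,y)$ to the half-line through $(t,m)$ tends to $\|y-m\|$. By (1) and Lemma 2.1,

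$$
k_e\to k_e(\mathbb R\times F,0)=1+k_e(F,0).\tag{11}
$$

Taking finite approximations $F$ to the optimal hole model in $\mathbb R^{d-1}$ proves sharpness in (b).

If $V=\mathbb R\times V'$ is added to these half-lines, the limit is instead $1+k_e(V'\cup F,0)$. By Theorem 3.5(b), this can be arbitrarily close to $1+\lambda_{k-1}$. ∎

### 4.3. Planar half-lines models

**Corollary 4.3.** *For every half-lines model in $\mathbb R^2$ and every generating parameter in it, the bias correction satisfies*

$$
1+\operatorname{erf}\left(\frac{\|\mu_0\|}{\sqrt2}\right)\le2k_e\le2+8b\,\varphi(b)+4\Phi(-2b)\approx4.074,
$$

*where $b\approx0.763$ is the positive solution of $b^2=1-e^{-3b^2/2}$. Model $T1$ attains the lower bound, and the upper bound is the supremum.*

*Proof.* Apply Theorem 4.2(a) and (b) with $d=2$. Direct integration gives $\Psi_1(b)=4b\varphi(b)+2\Phi(-2b)$. By (4), $\Psi_1'(b)=4\varphi(b)(1-e^{-3b^2/2}-b^2)$, which changes sign once on $(0,\infty)$. ∎

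For equally spaced half-lines, the correction at the singularity tends to $4$ as their number grows [2]. Away from the singularity, five suitably placed half-lines already exceed this value. Applying (11) to Example 2.2 gives a correction of about $4.03$.

## 5. Using the bounds in practice

The upper bounds require no knowledge of $\mu_0$. They hold at every point of the model, so they also bound the plug-in correction $2k_e(\mathcal M_0,\hat\mu)$ and the upper least favorable correction of [2]. Two refinements use more information.

### 5.1. Generating parameters close to a singularity

Let $J_m(v)=\int_0^\infty r^m\varphi(r-v)\,dr$. Let $C_\alpha$ be the cone formed by the half-line through $e$ and all half-lines making an angle of at least $\alpha$ with $e$.

**Proposition 5.1.** *Let $d\ge2$ and $t\ge0$. Among closed cones in $\mathbb R^d$ containing $e$, the maximum of $k_e$ at $\mu_0=te$ is attained by some $C_\alpha$. The maximum equals $d$ if $t\le t_d$ and exceeds $d$ if $t>t_d$, where $t_d$ is the unique positive solution of*

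$$
(d-1)\,t\,J_d(t)=2d\,J_{d-1}(t).
$$

The proof is in Appendix B. In the plane, $t_2\approx1.746$. Thus the unconstrained correction $4$ bounds that of every planar closed cone up to this Mahalanobis distance from the vertex, and at no greater distance.

### 5.2. Comparison with half-spaces and orthants

Half-spaces and orthants are also proposed as comparison models in [2]. More generally, let $K$ be a polyhedral convex cone. Let $B$ be the dimension of the face whose relative interior contains the projection of $Z$ onto $K$. For an orthant of dimension $m$, for example, $B$ is binomial with parameters $m$ and $\frac12$.

**Proposition 5.2.** *Under Assumptions 1 and 2, if $\mu_0+K\subseteq\mathcal M_0$ then $k_e\ge\mathbb E\lambda_B$. If $\mathcal M_0\subseteq\mu_0+K$ then $k_e\le\mathbb E\kappa_B$.*

*Proof.* We use the standard decomposition by faces [10]. Write $Z=R\sigma+Y$, where $R\sigma$ is the projection onto $K$ and $Y$ is in the polar cone, orthogonal to that projection. The points projecting into the relative interior of a face form a product of two cones, one in the span of the face and one in its orthogonal complement. Hence, given a face of dimension $j\ge1$, the unit vector $\sigma$ and $Y$, the length $R$ has the $\chi_j$ distribution. Put $u(r)=h(r\sigma+Y)$.

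Under the first inclusion, $u(r)\ge r^2/2$, and we apply (2) and Lemma 3.4.

Under the second, $Y^Tm\le0$ for all $m\in\mathcal M_0-\mu_0$. Thus $0\le u(r)\le r^2/2$ and $Z^T\nabla h(Z)\le Ru'(R)$, and Lemma 3.3 applies.

On $\{B=0\}$, the quantity $Z^T\nabla h(Z)$ is non-negative, and it is zero under the second inclusion. Averaging over faces completes the proof. ∎

## 6. Discussion

Correct specification keeps the effective number of parameters bounded, but does not keep it between the dimensions of affine spaces inside and around the model. The constants $\lambda_k$ and $\kappa_d$ give the exact extent of this failure. For cones, the direction from the vertex to the generating parameter contributes one parameter to each bound, and the same constants reappear one dimension lower.

All results concern the Gaussian form of the correction. We make no claim about its finite-sample error for multinomial data. The lower constants are approached as the ambient dimension grows, and the best lower constant at a fixed ambient dimension remains open in general. We also do not claim that Proposition 5.2 is sharp for every polyhedral cone.

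## Appendix A. Models approaching the lower bound

*Proof of sharpness in Theorem 3.5(b).* For $k\le1$, the affine space itself attains the bound. Let $k\ge2$, and take $a$, $s$ and $u_*$ as in Lemma 3.4 with $j=k$.

The function $h_*(x)=u_*(\|x\|)$ is convex on $\mathbb R^k$. It satisfies $h_*(x)\ge\frac12\|x\|^2$, with equality for $\|x\|\ge a$. Its gradient $m(x)=s(\|x\|)x/\|x\|$, with $m(0)=0$, is Lipschitz with some constant $L>0$.

For $\|\xi\|\le a$, define

$$
g(\xi)=h_*(\xi)-\xi^Tm(\xi)+\tfrac12\|m(\xi)\|^2\ \ge\ \tfrac12\|\xi-m(\xi)\|^2\ \ge\ 0.
$$

This function is continuous, so it is bounded by some $C$. The tangent plane to $h_*$ at $\xi$ is

$$
\ell_\xi(x)=x^Tm(\xi)-\tfrac12\|m(\xi)\|^2+g(\xi),
$$

and $h_*(x)=\max\{\frac12\|x\|^2,\ \max_{\|\xi\|\le a}\ell_\xi(x)\}$.

In $\mathbb R^k\times\mathbb R^N$, take $\mu_0=0$ and the closed model

$$
\mathcal M_N=(\mathbb R^k\times\{0\})\cup\left\{(m(\xi),\eta):\ \|\xi\|\le a,\ \|\eta\|=g(\xi)/\sqrt N\right\}.
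$$

Maximizing first over $\eta$ in (1), we find its potential:

$$
h_N(x,y)=\max\left\{\tfrac12\|x\|^2,\ \max_{\|\xi\|\le a}\left[\ell_\xi(x)+g(\xi)\left(\frac{\|y\|}{\sqrt N}-1\right)-\frac{g(\xi)^2}{2N}\right]\right\}.
$$

Therefore

$$
\sup_x|h_N(x,y)-h_*(x)|\le\varepsilon_N(y):=C\left|\frac{\|y\|}{\sqrt N}-1\right|+\frac{C^2}{2N}.
$$

At a point of differentiability, let $v=\nabla_xh_N(x,y)$. For every $\delta\in\mathbb R^k$,

$$
v^T\delta\le h_N(x+\delta,y)-h_N(x,y)\le2\varepsilon_N(y)+m(x)^T\delta+\tfrac L2\|\delta\|^2.
$$

Choosing $\delta=(v-m(x))/L$ gives $\|v-m(x)\|^2\le4L\varepsilon_N(y)$. Also $\|\nabla_yh_N\|\le C/\sqrt N$, since $\nabla h_N\in\mathcal M_N$.

Let $(X,Y)$ be standard normal in $\mathbb R^k\times\mathbb R^N$. Then $\mathbb E\varepsilon_N(Y)\to0$. Equality in (2), the preceding estimates and Lemma 3.4 give

$$
k_e(\mathcal M_N,0)=\mathbb E\{h_N+\tfrac12\|\nabla h_N\|^2\}\ \longrightarrow\ \mathbb E\{h_*(X)+\tfrac12\|m(X)\|^2\}=\lambda_k.
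$$

Finally, for each fixed $N$, Lemma 2.1 allows the compact part of $\mathcal M_N$ to be replaced by a finite subset, with an arbitrarily small change in $k_e$. ∎

## Appendix B. The largest correction at a given distance

*Proof of Proposition 5.1.* For a unit vector $\sigma$, let $\vartheta$ be its angle with $e$. Let $\psi(\sigma)$ be the smaller of $\pi/2$ and its angular distance from the unit vectors of $\mathcal M_0$. Then $H(r\sigma)=\frac12r^2\cos^2\psi(\sigma)$. In polar coordinates, (9) reads

$$
k_e=\tfrac12\int_{\|\sigma\|=1}\cos^2\psi(\sigma)\,\Omega(\vartheta)\,d\sigma,
$$

where, with $v=t\cos\vartheta$,

$$
\Omega(\vartheta)=\frac{e^{-(t^2-v^2)/2}J_{d+1}(v)}{(2\pi)^{(d-1)/2}}\left[2+t^2-v\frac{J_{d+2}(v)}{J_{d+1}(v)}\right].
$$

The ratio $J_{m+1}(v)/J_m(v)$ is the mean of an exponential family on $(0,\infty)$ with natural parameter $v$. It is therefore positive and strictly increasing. In particular, $tJ_d(t)/J_{d-1}(t)$ increases from $0$ to infinity, so $t_d$ exists and is unique.

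The bracket in $\Omega$ is positive for $v\le0$ and strictly decreasing for $v>0$. By the recurrence $J_{m+1}(v)=vJ_m(v)+mJ_{m-1}(v)$, its sign at $v=t$ is that of

$$
(2+t^2)J_{d+1}(t)-tJ_{d+2}(t)=2dJ_{d-1}(t)-(d-1)tJ_d(t).
$$

If $t\le t_d$, then $\Omega\ge0$. The maximum is attained by $\psi=0$, that is, by $C_0=\mathbb R^d$, and equals $d$.

If $t>t_d$, there is $\vartheta_0\in(0,\pi/2)$ such that $\Omega$ is negative before $\vartheta_0$ and positive after it. Along a meridian from $e$, the function $\psi$ is non-negative and $1$-Lipschitz in $\vartheta$, with $\psi(0)=0$. Put $\alpha=\vartheta_0+\psi(\vartheta_0)\in[\vartheta_0,2\vartheta_0]$. The corresponding function for $C_\alpha$ is

$$
\psi_\alpha(\vartheta)=\min\{\vartheta,(\alpha-\vartheta)_+\}.
$$

The Lipschitz property gives $\psi\le\psi_\alpha$ before $\vartheta_0$ and $\psi\ge\psi_\alpha$ after it. Thus $\Omega\cos^2\psi\le\Omega\cos^2\psi_\alpha$ along the whole meridian. Averaging over meridians gives

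$$
k_e\le\max_{\vartheta_0\le\alpha\le2\vartheta_0}k_e(C_\alpha,te),
$$

where the maximum exists by continuity.

Finally, $\psi_{\vartheta_0}$ is positive exactly on $(0,\vartheta_0)$, where $\Omega<0$. Hence $k_e(C_{\vartheta_0},te)>k_e(\mathbb R^d,te)=d$. ∎
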